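# Locating Salient Items With Membership Tests: The Optimal Tradeoff Between Measurements and Tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that all but $k$ of $n$ vectors lie in a linear subspace that can be accessed only through a membership test. Compressive Saliency Sensing locates the outliers using $O(k\log n)$ noiseless linear measurements and as many tests. We determine the cost of taking fewer measurements. For randomized schemes with $k+s$ measurements, the optimal number of tests is $s\binom nk^{(1+o(1))/s}$, provided that $n\ge4k$ and that $k$ and $\binom nk^{1/s}$ tend to infinity. The lower bound holds in ambient dimension at least $n$, for arbitrary decoders and adaptive measurements. The upper bound holds in every dimension, with nonadaptive measurements when $s\ge\sqrt k\ln^2k$. In particular, for fixed $\varepsilon>0$ and $k,n/k\to\infty$, using $(1+\varepsilon)k$ measurements costs $k(n/k)^{1/\varepsilon+o(1)}$ tests. For deterministic schemes we find the optimal number of measurements up to a constant factor when the test budget exceeds both $(5k)^{8k}$ and a constant multiple of $(k\log n)^2$, and other computation is not charged.**

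## I. Introduction

Let $\mathbf X_1,\ldots,\mathbf X_n\in\mathbb R^p$ be data items, and let $\mathcal Z\subseteq\mathbb R^p$ be a *common set* that contains most of them. The outliers are indexed by the *salient support*

$$\mathcal S=\{j:\mathbf X_j\notin\mathcal Z\},\qquad|\mathcal S|\le k.$$

Haupt [1] showed that, under a closure condition on $\mathcal Z$, one can find $\mathcal S$ from $O(k\log n)$ linear combinations of the items. His procedure, Compressive Saliency Sensing (CSS), never uses a description of $\mathcal Z$. It asks whether each measurement belongs to $\mathcal Z$ and decodes the answers by group testing.

When $\mathcal Z$ is a subspace with a known basis, the logarithmic factor is unnecessary: one projects away from $\mathcal Z$ and applies Prony's method to $2k$ measurements. That method multiplies and divides the projected values, which a membership test does not allow. A decoder with only a membership test can, however, combine its measurements and test the results. We ask how many measurements this can save, and at what cost in tests.

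### A. Problem Statement

A *scheme* knows $n$, $k$ and $p$. It takes at most $m$ measurements

$$\mathbf Y_i=\sum_{j=1}^nA_{i,j}\mathbf X_j,\qquad A_{i,j}\in\mathbb R,\tag{1}$$

makes at most $T$ *tests*, and outputs an estimate of $\mathcal S$. A test submits any vector $\mathbf v\in\mathbb R^p$ and *passes* if $\mathbf v\in\mathcal Z$. The scheme sees the measurements in full and may choose each test using everything it has seen. Its measurements are *nonadaptive* if the matrix $\mathbf A$ is drawn in advance.

The *success probability* is the probability of returning exactly $\mathcal S$, minimized over admissible pairs $(\mathbf X,\mathcal Z)$. A scheme is *uniform* if it has a fixed matrix and a deterministic decoder and is correct on every admissible pair.

### B. Assumptions

Arithmetic is exact, measurements and tests are noiseless, and we make one structural assumption.

**Assumption A** (Black-Box Subspace). *The common set $\mathcal Z$ is a linear subspace, and the scheme has access to it only through tests.*

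Subspaces are exactly the nonempty common sets that satisfy the assumptions of [1] when all real coefficients are allowed. This includes the sparse vectors and subspace outliers of [1], but not its example with the integers as common set. The same access model occurs over large finite fields, which we treat in Section II-D.

*1) Batch Verification:* The items are claimed signatures in a group of prime order, and the valid ones form a subgroup. Items can be aggregated and aggregates can be verified, but discrete logarithms are unavailable [2], [3].

*2) Verification Decoding:* The measurements are the syndromes of a linear code. The decoder locates errors by forming linear combinations and checking whether they vanish [4]–[6].

### C. Our Contribution

We determine the tradeoff between measurements and tests. Write $m=k+s$. For randomized schemes, in the worst case over the ambient dimension, the optimal number of tests is

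$$T=s\binom nk^{(1+o(1))/s},\tag{2}$$

whenever $n\ge4k$, $k\to\infty$ and $\binom nk^{1/s}\to\infty$. Thus $k$ measurements are spent on the unknown outlier values, and each further measurement supplies about $\log_2(T/s)$ bits about their locations. Nonadaptive measurements attain (2) once $s\ge\sqrt k\ln^2k$.

We also construct uniform schemes that are optimal up to a constant factor for very large test budgets. For $k=O(\log n/\log\log n)$ they use $O(k)$ measurements and polynomially many tests. Their other computation is not claimed to be efficient.

### D. Relation to Existing Works

Several points on the tradeoff were known to be achievable. Group testing, as in [1] and [7], has $T=m$ and needs order $k\log(n/k)$ of each. At the other end, Law and Matt [2] locate $k$ invalid signatures from $k+1$ power sums by searching over supports; we use their test inside each bucket. Peeling decoders [8], [9] use $O(k)$ measurements, about $2k$ in [9], and can be run with membership tests by trying each candidate ratio. Verification decoders approach the capacity of the large-alphabet symmetric channel, with complexity that grows rapidly as the gap closes [5], [6]. Minematsu and Kamiya [10] derive many group tests from fewer stored linear tags.

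Peikert [11] proved a black-box decoding lower bound for Reed–Solomon codes. We are not aware of an earlier tight tradeoff over all measurement matrices. Li and Haupt [12] study a different problem, in which the subspace must be learned from the data.

Our counting of informative answers follows the idea of Yun's lower bound for multiple discrete logarithms [13]. Sharing redundancy between buckets is the idea of generalized tensor product codes [14], and our final stage is an invertible Bloom lookup table [8]. The uniform scheme draws on decoding from linear relations among syndromes [15] and on subspace-evasive sets [16].

### E. A Note on Notation

We write $[n]=\{1,\ldots,n\}$, and $\mathbf u\equiv\mathbf v$ when $\mathbf u-\mathbf v\in\mathcal Z$. The matrix $\mathbf A_{:,E}$ consists of the columns of $\mathbf A$ indexed by $E$. The binary entropy function, in nats, is $\mathrm{Ent}(\cdot)$.

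## II. Layered Saliency Sensing

Our scheme spreads the items among $B$ buckets. A bucket with $t$ outliers can be solved from $t+1$ power sums, so $k+B$ measurements would suffice if the bucket loads were known. Provisioning every bucket for the largest likely load would waste far more than $B$ measurements. We avoid this by compressing the $t$-th power sums across buckets. When those sums are needed, the lighter buckets have already been solved and can be subtracted.

When more measurements are available, each bucket is divided into classes. The decoder first finds the occupied classes and then reads the addresses within them one digit at a time. A small final stage collects the outliers that were missed. The procedure is Algorithm 1, and its parameters are chosen in the proof.

---

**Algorithm 1** Layered Saliency Sensing

**Input:** Integers $B,M,Q,c,h,u_0,\ldots,u_h,k',Q',c'$.

**Initialize:**

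- Draw independent standard Gaussians $\xi_j$, and write $\mathbf X'_j=\xi_j\mathbf X_j$.
- Draw a uniformly random injection $j\mapsto(\beta_j,\alpha_j,d_j)\in[B]\times[M]\times[Q]^c$, giving each item a bucket, a class and a digit string.
- Draw three independent tables. Each is a uniformly random injection of the items into $10k'$ cells with $N'=\lceil n/(10k')\rceil$ positions per cell. Positions are named by distinct strings $d'\in[Q']^{c'}$.

**Collect Compressive Observations:**

- With $\mathbf P_{\beta,t}=\sum_{j:\beta_j=\beta}\alpha_j^t\mathbf X'_j$, measure $\sum_\beta\beta^i\mathbf P_{\beta,t}$ for $0\le t\le h$ and $0\le i<u_t$.
- For $\beta\in[B]$ and $i\in[c]$, measure $\mathbf D_{\beta,i}=\sum_{j:\beta_j=\beta}d_{j,i}\mathbf X'_j$.
- For each cell, measure $\mathbf C_0=\sum_j\mathbf X'_j$ and $\mathbf C_i=\sum_jd'_{j,i}\mathbf X'_j$ for $i\in[c']$, summing over the items in the cell.

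**Perform Support Estimation:**

1. For $t=0,\ldots,h$, recover $\mathbf P_{\beta,t}$ modulo $\mathcal Z$ for the unresolved buckets. For each such bucket and each $t$-subset $E\subseteq[M]$, expand $\prod_{\alpha\in E}(x-\alpha)=\sum_if_ix^i$ and test $\sum_if_i\mathbf P_{\beta,i}$. If it passes, mark the bucket resolved and recover, modulo $\mathcal Z$, the sum $\mathbf V_\alpha$ of the $\mathbf X'_j$ in each of its classes $\alpha\in E$.
2. For each resolved bucket and each $i\in[c]$, test $\mathbf D_{\beta,i}-\sum_{\alpha\in E}g_\alpha\mathbf V_\alpha$ for all $g\in[Q]^E$. If every digit has a passing guess, report the items with those addresses.
3. Subtract the reported items from the tables. In each cell with $\mathbf C_0\notin\mathcal Z$, test $\mathbf C_i-g\mathbf C_0$ for all $i\in[c']$ and $g\in[Q']$. If every digit has a passing guess, report that item, subtract it from its three cells, and examine those cells again.

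---

### A. Theoretical Guarantees

Our main result shows that Algorithm 1 has the best possible exponent.

**Theorem 1.** *Let $k,s\ge1$ and $n\ge4k$ be integers, put $\lambda=\frac1s\ln\binom nk$, and suppose Assumption A holds.*

*(a) If $p\ge n$, every scheme with $k+s$ measurements, adaptive or not, $T$ tests and success probability at least $2/3$ satisfies*

$$\sum_{i=0}^s\binom Ti\ge\frac13\binom nk,\qquad\text{and hence}\qquad T\ge s\left(\frac{e^\lambda}9-1\right).\tag{3}$$

*(b) Along any sequence of parameters with $k\to\infty$ and $\lambda\to\infty$, there are schemes, valid for every $p$, with at most $k+s$ measurements, at most $se^{(1+o(1))\lambda}$ tests and success probability $1-o(1)$. Their measurements are nonadaptive when $s\ge\sqrt k\ln^2k$.*

Two cases illustrate the result, for $p\ge n$. If $k\to\infty$, $n/k\to\infty$ and $m\sim(1+\varepsilon)k$ for a fixed $\varepsilon>0$, the optimal number of tests is

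$$k\,(n/k)^{1/\varepsilon+o(1)}.$$

If $k\sim\theta n$ for a fixed $\theta\in(0,1/4)$ and $s\sim\varepsilon n$ with $\varepsilon\to0$, it is

$$\varepsilon n\exp\big((1+o(1))\,\mathrm{Ent}(\theta)/\varepsilon\big).$$

The second formula shows that no choice of measurement matrix avoids a cost exponential in $1/\varepsilon$.

Our second result removes the randomness when the test budget is large.

**Theorem 2.** *Suppose Assumption A holds. For all $n\ge k\ge1$ and every integer $Q\ge2$ there is a uniform scheme, valid for every $p$, with*

$$m=164k+4\lceil2\log_Q(6n)\rceil,\qquad T\le m\,(5kQ)^{2k}.$$

*Consequently, if $p\ge n\ge4k$ and $T\ge\max\{(5k)^{8k},(200k\log_2n)^2\}$, the least number of measurements of a uniform scheme with $T$ tests is $\Theta(k+k\log n/\log T)$. Only measurements and tests are counted here.*

### B. Proof of Main Result

*1) Part 1: The lower bound.* It suffices to treat $p=n$, since we can place the data and $\mathcal Z$ in a fixed copy of $\mathbb R^n$. Let $\mathbf X$ be an $n\times n$ standard Gaussian matrix whose columns are the items. Independently, choose a uniform $k$-subset $\mathcal S$ and a vector $\mathbf e$ that is standard Gaussian on $\mathcal S$ and zero elsewhere. Set

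$$\mathcal Z=\{\mathbf X\mathbf a:\langle\mathbf a,\mathbf e\rangle=0\}.$$

Almost surely $\mathbf X$ is invertible and the salient support is $\mathcal S$.

At any moment, let $R$ be the span of the measurement rows used so far. Call $\mathbf a=\mathbf X^{-1}\mathbf v$ the *coefficient vector* of a test $\mathbf v$. In the *ideal run* on a set $\mathcal S$, we answer that the test passes exactly when

$$\mathbf a\in R\quad\text{and}\quad a_j=0\ \text{ for all }j\in\mathcal S.\tag{4}$$

This answer is determined by $\mathbf v$, $\mathcal S$ and the measurements already taken.

We claim that the real and ideal runs agree almost surely. Given $\mathcal S$, the ideal run does not depend on the values of $\mathbf e$. So, almost surely, each of its tests lies in $\mathcal Z$ exactly when its coefficient vector vanishes on $\mathcal S$. It remains to show that a test with $\mathbf a\notin R$ almost surely does not vanish on $\mathcal S$.

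Condition on $\mathcal S$, the scheme's coins and the history before such a test. Each measurement row was a function of the preceding history. By induction, $\mathbf X$ is now fixed on $R$ and is still a standard Gaussian map on $R^\perp$. Fix $j\in\mathcal S$. By Cramer's rule, $a_j\det\mathbf X$ is a polynomial in this remaining Gaussian part. To see that the polynomial is nonzero, choose $\mathbf a^*\notin R$ with $a_j^*\ne0$. Since $\mathbf v\notin\mathbf XR$, the fixed part of $\mathbf X$ extends to an invertible map sending $\mathbf a^*$ to $\mathbf v$. Hence $a_j\neq0$ almost surely, which proves the claim.

Now fix $\mathbf X$ and the coins, and count the distinct ideal runs as $\mathcal S$ ranges over $k$-sets. Let $\mathbf A$ be the final measurement matrix of the run on $\mathcal S$.

Suppose first that $\mathbf A_{:,\mathcal S}$ has rank less than $k$. Then some column $j\in\mathcal S$ is a combination of the others in $\mathcal S$. A vector in the row space that vanishes on $\mathcal S\setminus\{j\}$ also vanishes at $j$. By (4) and induction over the steps, the ideal runs on $\mathcal S$ and $\mathcal S\setminus\{j\}$ coincide. There are therefore at most $\binom n{k-1}$ runs of this kind.

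Otherwise, the vectors in the row space that vanish on $\mathcal S$ form a space of dimension at most $s$. Call a passing test *new* if its coefficient vector is outside the span of those of earlier passing tests. There are at most $s$ new tests. Their positions determine the run, because any other test passes exactly when its coefficient vector lies in that span. There are therefore at most $\sum_{i\le s}\binom Ti$ runs of this kind.

Each run has a single output, so the success probability is at most

$$\frac k{n-k+1}+\binom nk^{-1}\sum_{i\le s}\binom Ti.$$

The first term is less than $1/3$, which gives the first inequality in (3). The second follows from $\sum_{i\le s}\binom Ti\le\binom{T+s}s\le(e(T+s)/s)^s$ and $3e<9$.

*2) Part 2: What the decoder recovers.* Fix $\mathbf X$ and $\mathcal Z$. If $a_j\neq0$ for some outlier $j$, then, given the other multipliers, at most one value of $\xi_j$ puts $\sum_ia_i\mathbf X'_i$ in $\mathcal Z$. Since $\mathbb Q^n$ is countable, almost surely

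$$\sum_ja_j\mathbf X'_j\in\mathcal Z\iff\mathbf a\text{ vanishes on }\mathcal S,\qquad\text{for all }\mathbf a\in\mathbb Q^n.\tag{5}$$

Every vector formed by Algorithm 1 is a rational combination of the $\mathbf X'_j$, so (5) governs all its tests.

Call a class of a bucket *occupied* if it contains an outlier. Suppose that

$$\text{for each }t\le h,\text{ at most }u_t\text{ buckets contain }t\text{ or more outliers.}\tag{6}$$

We show by induction that round $t$ of Step 1 resolves exactly the buckets with $t$ occupied classes. For a bucket resolved earlier, $\mathbf P_{\beta,t}\equiv\sum_{\alpha\in E}\alpha^t\mathbf V_\alpha$ is known modulo $\mathcal Z$ and can be subtracted. By (6), at most $u_t$ buckets remain. Their vectors $\mathbf P_{\beta,t}$ are then obtained modulo $\mathcal Z$ by solving a Vandermonde system in the nodes $\beta$.

The test for a set $E$ gives each outlier $j$ of the bucket the coefficient $\prod_{\alpha\in E}(\alpha_j-\alpha)$. By (5), it passes exactly when $E$ contains every occupied class. An unresolved bucket has at least $t$ such classes, so a passing $E$ is precisely its set of occupied classes. A second Vandermonde system recovers the $\mathbf V_\alpha$ modulo $\mathcal Z$ from $\mathbf P_{\beta,0},\ldots,\mathbf P_{\beta,t-1}$. This completes the induction.

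In Step 2, a guess $g$ for digit $i$ passes exactly when every outlier in each class $\alpha$ has that digit equal to $g_\alpha$. Distinct items of a class have distinct strings. Thus all digits succeed exactly when each occupied class contains one outlier. In that case the decoder learns each such outlier $j$, together with $\mathbf X'_j$ modulo $\mathcal Z$.

The same argument shows that Step 3 reports an item exactly when its cell contains a single unreported outlier $j$, in which case $\mathbf C_0\equiv\mathbf X'_j$. In particular, no inlier is reported. An outlier is *deferred* to Step 3 only if its bucket contains more than $h$ outliers, or two outliers in the same class.

*3) Part 3: Parameters and success probability.* Assume for now that $s\ge\sqrt k\ln^2k$. Put

$$\omega=\min\{\lambda^{1/4},\ln k\}\to\infty,\qquad\eta=\omega^{-1/4},$$

and let $b=k/B$ denote the mean bucket load. There are two cases.

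- **Case I, $k/s\ge\omega$.** Take $B=\lfloor(1-\eta)s\rfloor$, $M=\lceil n/B\rceil$, $c=0$ and $Q=1$.
- **Case II, $k/s<\omega$.** Take $B=\lfloor k/\omega^2\rfloor$, $M=\lceil b^5\rceil$, $c=\lfloor(1-\eta)s/B\rfloor-1$ and $Q=\lceil(n/k)^{1/c}\rceil$. Here $s/B\ge\omega$, so $cB=(1-o(1))s$.

In both cases there are at least $n$ addresses, and eventually

$$(c+1)B\le(1-\eta)s,\qquad\omega\le b\le2\sqrt k/\ln^2k.\tag{7}$$

Set

$$h=\lceil(1+\eta)b\rceil,\quad k'=\lceil k/b^2\rceil,\quad Q'=\lceil e^\lambda\rceil,\quad c'=\lceil(\ln N')/\lambda\rceil.$$

By (7), $k'\to\infty$.

To bound loads and collisions we may enlarge $\mathcal S$ to exactly $k$ items, since this only increases them. Let $L_\beta$ be the number of these items in bucket $\beta$. It is hypergeometric, with mean $b$ and variance at most $b$. Put $\pi_t=\Pr(L_\beta\ge t)$ and

$$u_t=\Big\lceil B\pi_t+2\sqrt{B\pi_t(1-\pi_t)\ln k}+2\ln k\Big\rceil.\tag{8}$$

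Multivariate hypergeometric variables are negatively associated, and increasing functions of separate coordinates remain so [17]. Hence the moment generating function of $\sum_\beta\mathbf 1\{L_\beta\ge t\}$ is at most that of a sum of independent indicators with the same means. Bernstein's inequality then bounds the probability that this sum exceeds $u_t$ by $k^{-2}$. So (6) fails with probability at most $(h+1)k^{-2}=o(1)$.

Next fix an outlier. The number of other outliers in its bucket is hypergeometric with mean at most $b$. By the Chernoff bound, it reaches $h$ with probability at most $e^{-\eta^2b/3}\le e^{-\sqrt b/3}$. Two outliers cannot share a class in Case I. In Case II, a union bound over pairs shows that this happens in the given outlier's bucket with probability $O(b^2/M)=O(b^{-3})$. The expected number of deferred outliers is therefore $O(k/b^3)$. By Markov's inequality, it exceeds $k'$ with probability $O(1/b)=o(1)$.

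Condition on a deferred set of size at most $k'$. It is independent of the three tables. If Step 3 stalls with $j$ outliers remaining, then $j\ge2$ and these outliers occupy at most $i=\lfloor j/2\rfloor$ cells in each table. For a given $j$-set and a given table, this has probability at most

$$\binom{10k'}i\Big(\frac i{10k'}\Big)^j\le\Big(\frac{ej}{20k'}\Big)^{j/2}.$$

The probability of a stall is thus at most

$$\sum_{j=2}^{k'}\Big(\frac{ek'}j\Big)^j\Big(\frac{ej}{20k'}\Big)^{3j/2}\le\sum_{j=2}^{k'}7^{-j}\Big(\frac j{k'}\Big)^{j/2}=O(1/k').$$

Algorithm 1 therefore succeeds with probability $1-o(1)$.

*4) Part 4: The number of measurements.* We have $\sum_{t\ge0}B\pi_t=B(1+b)=k+B$. Chebyshev's inequality gives $\pi_t(1-\pi_t)\le\min\{1,b/(t-b)^2\}$, so

$$\sum_{t\le h}\sqrt{\pi_t(1-\pi_t)}=O(\sqrt b\ln b).$$

With (7) and (8), this yields

$$\sum_{t\le h}u_t\le k+B+O\big(\sqrt k\ln^{3/2}k\big).$$

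The digit measurements number $cB$. The tables use $30k'(1+c')$ measurements. Since $k'\le2k/b^2\le2s/b$, $N'\le nb^2/k$ and $\lambda\ge(k/s)\ln(n/k)$, we have

$$k'(1+c')\le2k'+\frac{2s}{b^2}\cdot\frac{\ln(n/k)+2\ln b}{\ln(n/k)}=O(s/b).\tag{9}$$

The total is at most

$$k+(1-\eta)s+O\big(s/\sqrt{\ln k}\big)+O(s/b).$$

Both error terms are $o(\eta s)$, because $\eta\ge(\ln k)^{-1/4}$ and $1/b\le\eta^4$. The total is therefore eventually at most $k+s$.

*5) Part 5: The number of tests.* In Case I we have $M\ge4b$, so eventually $h\le M/2$. Step 1 then makes at most $\sum_{t\le h}\binom Mt\le e^{M\,\mathrm{Ent}(h/M)}$ tests per bucket. By concavity of the entropy, and since $b/M\le k/n\le1/4$,

$$M\,\mathrm{Ent}(h/M)\le\frac hb\,M\,\mathrm{Ent}(k/n)=(1+o(1))\frac{n\,\mathrm{Ent}(k/n)}s=(1+o(1))\lambda.\tag{10}$$

The last step uses $n\,\mathrm{Ent}(k/n)=\ln\binom nk+O(\ln k)$. Step 2 makes no tests in this case.

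In Case II we have $b=O(\sqrt\lambda)$, so Step 1 makes at most $(M+1)^h=e^{O(b\ln b)}=e^{o(\lambda)}$ tests per bucket. Step 2 makes at most $cBQ^h\le sQ^h$ tests in all, and

$$h\ln Q\le h\ln2+\frac hb\cdot\frac{k\ln(n/k)}{cB}\le(1+o(1))\lambda.$$

On a successful run with at most $k'$ deferred outliers, Step 3 examines at most $33k'$ cells, counting repeats. Each examination takes at most $1+c'Q'$ tests. By (9), this is $o(se^\lambda)$ tests in all. We stop the decoder if it exceeds these bounds.

*6) Putting the Results Together.* Part 1 proves (a). Since $B\le s$, Parts 2–5 prove (b) when $s\ge\sqrt k\ln^2k$.

For smaller $s$ we use adaptive measurements. Take $B=s$, $M=\lceil n/s\rceil$, $c=0$ and $h=\lceil(1+\eta)b\rceil$, and omit the tables. In round $t$, measure $\mathbf P_{\beta,t}$ directly for each unresolved bucket. This takes at most $\sum_\beta(L_\beta+1)=k+s$ measurements. Now $b>\sqrt k/\ln^2k$, so the probability that some load exceeds $h$ is at most $ke^{-\sqrt b/3}=o(1)$. The bound (10) applies unchanged. ∎

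### C. Proof of the Uniform Guarantee

*1) Part 1: The matrix.* Put $r=33k+\lceil2\log_Q(6n)\rceil$. We first find $\mathbf H\in[Q]^{r\times n}$ such that

$$\operatorname{rank}\mathbf H_{:,E}\ge|E|/2\qquad\text{whenever }|E|\le33k.\tag{11}$$

Choose the entries uniformly and independently. A subspace of dimension $d$ contains at most $Q^d$ points of $[Q]^r$. If we expose the columns in $E$ one at a time, each lies in the span of its predecessors with probability at most $Q^{33k-r}\le(6n)^{-2}$. So (11) fails with probability at most $\sum_{j\ge1}n^j2^j(6n)^{-j}=1/2$, and a suitable $\mathbf H$ exists.

Let $\boldsymbol\Gamma_1,\ldots,\boldsymbol\Gamma_4$ be diagonal matrices whose $4n$ diagonal entries are algebraically independent over $\mathbb Q$. The measurement matrix consists of the four blocks $\mathbf H\boldsymbol\Gamma_i$ and the $32k$ Vandermonde rows $(j^t)_{j\in[n]}$, $0\le t<32k$.

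*2) Part 2: Finding relations.* Any $2k$ rows of $\mathbf H$ have a nontrivial integer combination that vanishes on $\mathcal S$, with coefficients at most $K=2kQ$ in absolute value. Indeed, the $(K+1)^{2k}$ combinations with coefficients in $\{0,\ldots,K\}$ have at most $(K^2+1)^k$ distinct restrictions to $\mathcal S$, so two of them agree there.

In each block, begin with all rows active. While at least $2k$ rows are active, choose $2k$ of them. Test the nontrivial integer combinations of their measurements with coefficients in $[-K,K]$ until one passes; one must pass, by the preceding paragraph. Record its coefficients as a vector in $\mathbb Z^r$, and deactivate a row on which that vector is nonzero.

This takes at most $r(5kQ)^{2k}$ tests per block and records $r-2k+1$ independent vectors. Let $W_i\subset\mathbb R^r$ be their orthogonal complement for block $i$, and put $W=W_1+\cdots+W_4$. The space $W$ has a rational basis and dimension less than $8k$.

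Some tests may have passed because outliers cancelled. We show next that $W$ nevertheless confines the support to a short list.

*3) Part 3: A short list.* Consider the subspace

$$U=\{\mathbf e\in\mathbb R^n:\mathbf H\boldsymbol\Gamma_i\mathbf e\in W\text{ for }i=1,\ldots,4\},$$

and let $\mathcal L$ be the union of the supports of its vectors with at most $k$ nonzero entries. The decoder can determine $\mathcal L$ without further tests.

We have $\mathcal S\subseteq\mathcal L$. To see this, choose a linear functional $\phi$ that vanishes on $\mathcal Z$ and on no outlier, and put $e_j=\phi(\mathbf X_j)$. Every vector recorded in block $i$ is orthogonal to $\mathbf H\boldsymbol\Gamma_i\mathbf e$. Hence $\mathbf e\in U$, and its support is $\mathcal S$.

Suppose that $|\mathcal L|\ge32k$. Adding the supports one at a time gives a union $E$ with $32k\le|E|<33k$. A generic combination of the corresponding vectors is some $\mathbf e\in U$ with support exactly $E$. The space

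$$F=\{\mathbf f\in\mathbb R^E:\mathbf H_{:,E}\mathbf f\in W\}$$

has a rational basis. By (11), its codimension $\rho$ satisfies $\rho>|E|/2-8k\ge|E|/4$.

The four vectors $\mathbf f_i=\boldsymbol\Gamma_i\mathbf e$, restricted to $E$, lie in $F$. The $4|E|$ diagonal entries indexed by $E$ are the ratios $f_{i,j}/e_j$. They therefore belong to the field generated over $\mathbb Q$ by the entries of $\mathbf e$ and the coordinates of the $\mathbf f_i$ in a rational basis of $F$. Comparing transcendence degrees gives

$$4|E|\le|E|+4(|E|-\rho).$$

Thus $\rho\le|E|/4$, a contradiction. We conclude that $|\mathcal L|<32k$.

*4) Putting the Results Together.* All items outside $\mathcal L$ lie in $\mathcal Z$. The Vandermonde rows therefore give $\mathbf X_j$ modulo $\mathcal Z$ for each $j\in\mathcal L$, and one test per item identifies $\mathcal S$. This proves the first assertion.

For the second, take $Q=\lfloor T^{1/(8k)}\rfloor\ge5k$. Then $(5kQ)^{2k}\le\sqrt T$ and $m\le200k\log_2n\le\sqrt T$, so the test budget is met with $m=O(k+k\log n/\log T)$.

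Conversely, the matrix of a uniform scheme has no nonzero kernel vector with at most $2k$ nonzero entries. Splitting such a vector would give two inputs, with $\mathcal Z=\{0\}$, that have equal measurements and different supports. Hence $m\ge2k$. Moreover, (3) gives $(T+1)^{m-k}\ge(n/k)^k/3$. Since $T\ge k$, these two bounds imply $m=\Omega(k+k\log n/\log T)$. ∎

### D. Large Finite Fields

The tradeoff (2) also holds over $\mathbb F_q$ for decoders that test only linear combinations of their measurements and see only the answers, provided that $q/T\to\infty$ for the test budget $T$.

In the lower bound, take $e_j$ uniform in $\mathbb F_q\setminus\{0\}$ on $\mathcal S$. The real and ideal runs then differ with probability at most $T/(q-1)=o(1)$, and the counting is unchanged. In the upper bound, take $\xi_j$ uniform in $\mathbb F_q$ and use distinct field elements as nodes and digits, which is possible since $B,M,Q,Q'\le T$. Follow the run in which (5) holds. That run does not depend on the multipliers, and each of its tests violates (5) with probability at most $1/q$.

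## III. Conclusions

When a subspace is available only through a membership test, $k\log n$ measurements are far more than a randomized scheme needs. For any fixed $\varepsilon>0$, large $k$ and $n\ge4k$, polynomially many tests reduce the number to $(1+\varepsilon)k$, and Theorem 1 gives the optimal exponent as $n/k\to\infty$. The constraint behind this exponent is that the decoder can receive at most $m-k$ independent passing answers on almost all supports that it identifies.

Two ranges remain open. We do not know whether nonadaptive measurements attain (2) when $s<\sqrt k\ln^2k$. We also have not determined the uniform tradeoff for test budgets below those of Theorem 2. In particular, we do not know whether a uniform scheme can combine $O(k)$ measurements with polynomially many tests when $k$ is a small power of $n$.
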